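# How Often Must a Lie Be Caught? Probabilistic Verification in Place of Money

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceppi, Kash and Frongillo determined which misreports must be verified if every allocation rule that is truthful with payments is to be truthful without them. We determine the exact probability with which each misreport must be caught, both for these rules and for the rules obtained by first multiplying the report by a log-uniform factor in $[e^{-\varepsilon},1]$. Their main theorem describes the zero set of our formula at $\varepsilon=0$. For $\varepsilon>0$, nonnegative values and a positive penalty, a probability proportional to the size of the lie suffices, with an optimal constant that is independent of the dimension. As an application, for additive values in $[0,1]^m$ and penalty $m$, checking $\lceil 1/\varepsilon\rceil$ bits per agent makes every rescaled rule truthful in expectation.

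## Introduction

A designer who cannot charge agents may still be able to check what they say. Ceppi, Kash and Frongillo (2019), henceforth CKF, asked how much checking replaces payments. They call a report *harmless* for a type if it never benefits that type under any rule that is implementable with payments. Their main theorem shows that the harmless set is determined by *critical* rules, which use only two allocations.

This theorem says which lies must be verified, but not how reliably. It also sets a demanding standard. For randomized rules almost every lie must be verified, and even for deterministic rules an arbitrarily small lie can bring a fixed gain. A verifier who inspects only a small part of a type has little chance of noticing such a lie.

We strengthen the theorem in two ways. First, we compute the least *probability* with which each lie must be detected. Second, we do so for a family of classes indexed by $\varepsilon\ge 0$, in which the report is multiplied by a log-uniform factor in $[e^{-\varepsilon},1]$ before the rule is applied. We call this *shading*. It requires a type space closed under scaling down. Theorem 1 shows that the critical rules are the worst case for every $\varepsilon$.

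The case $\varepsilon>0$ needs a new argument. The proof of CKF keeps the two allocations received at the true and the false report and deletes the rest. After shading, each report may lead to a continuum of allocations, and for some distributions of the factor the reduction to two allocations is false.

The formula shows that a little shading greatly reduces the verification needed. For allocations that are distributions over assignments, the gain from a lie is at most $2/\varepsilon$ times its $\ell_\infty$ distance from the harmless set (Theorem 2). With nonnegative values and a positive penalty, the required detection probability is then linear in this distance. No other way of lowering reported values by a factor of at most $e^{\varepsilon}$ gives a better constant (Theorem 3). Shading treats the rule as a black box, works for any number of agents and, for nonnegative values, preserves welfare approximation ratios up to $e^{-\varepsilon}$.

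We also treat the case in which the only penalty is the loss of the allocation (Theorem 4). For reports that are scaled up by a Pareto factor, we find the exact allocation-dependent verification (Theorem 5). Finally, for additive values in $[0,1]^m$ and penalty $m$, we show that $\Theta(\min\{m,1/\varepsilon\})$ checks of item values per agent are necessary and sufficient when $\varepsilon\le 1/2$ (Theorem 6). Unmodified rules can need $\Omega(m)$.

## Related Work

Partial verification goes back to Green and Laffont (1986). Fotakis, Krysta and Ventre (2014) show that verifying overbids replaces money for single-minded bidders, and Koessler and Perez-Richet (2019) give conditions under which evidence replaces transfers. Fotakis and Zampetakis (2015) show that symmetric verification, which lets all small lies pass, is of essentially no help on convex domains. The closest work to ours is CKF, from which we take the question, harmless sets and critical rules.

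Detection probabilities that depend on the true and the reported type were introduced by Caragiannis et al. (2012). They show that very general rules become implementable if even negligible lies are caught with positive probability and fines are large enough. Ferraioli and Ventre (2018) study probabilistic verification for obvious strategyproofness, and Ball and Kattwinkel (2025) study it for profit maximization. Here the penalty is fixed, there are no payments, and the detection probability may vanish with the size of the lie.

Other work limits the number of checks. Fotakis, Tzamos and Zampetakis (2015) design welfare-approximating mechanisms that verify a few agents completely. Carroll and Egorov (2019) study a receiver who can verify one coordinate of a sender's information. Our checks cover a small part of each agent's type and serve all implementable rules at once.

Three of our tools have earlier sources. Babaioff, Kleinberg and Slivkins (2010; 2013) rescale bids at random in order to *compute* payments with one call to an allocation rule. Nissim, Smorodinsky and Tennenholtz (2012) obtain exact truthfulness by combining an insensitive rule with a small chance of punishment. Our Lemma 2 builds on the payment identity of Myerson (1981), applied along two rays.

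## Preliminaries

We begin with a single agent. Let $A\subseteq\mathbb R^m$ be a bounded set of allocations and $\Theta\subseteq\mathbb R^m$ a set of types. Type $\theta$ has value $\theta\cdot a$ for allocation $a$. In CKF, $A$ is a set of distributions over $m$ assignments. We write $t_+=\max\{t,0\}$, and use the conventions $0/0=0$, $1/\infty=0$ and $\sup\emptyset=0$.

**Implementable Rule.** A rule $f:\Theta\to A$ is implementable (with payments) if there is $p:\Theta\to\mathbb R$ such that
$$\theta\cdot f(\theta)-p(\theta)\ \ge\ \theta\cdot f(\theta')-p(\theta')\qquad\text{for all }\theta,\theta'\in\Theta .$$
The set of these rules is $F$.

**Harmless Set.** $H(\theta,F)$ is the set of $\theta'\in\Theta$ with $\theta\cdot f(\theta')\le\theta\cdot f(\theta)$ for all $f\in F$.

**Shaded Rule.** For $\varepsilon>0$, let $\ln\lambda$ be uniform on $[-\varepsilon,0]$, drawn after the report is made. The shaded rule has expected allocation
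$$f_\varepsilon(\theta)=\mathbb E[f(\lambda\theta)].$$
We put $f_0=f$ and $F_\varepsilon=\{f_\varepsilon:f\in F\}$. Whenever reports are rescaled, we assume that $\Theta$ is closed under multiplication by the possible factors and that rules are Borel measurable. Neither assumption is made when $\varepsilon=0$.

**Probabilistic Verification.** An agent of type $\theta$ who reports $\theta'\neq\theta$ is caught with probability $q(\theta,\theta')$. Truthful agents are never accused. A caught agent loses her allocation and has utility $-L$, where $L\ge0$. Thus $L=0$ means exclusion alone, while $L>0$ models a further sanction such as a ban. We assume that $\theta\cdot a+L\ge0$ for all $a\in A$. If values can be negative, $L$ may depend on $\theta$.

**Truthful with Verification.** A rule with expected allocation $g$ is truthful with $q$ if, for all $\theta\ne\theta'$,
$$(1-q(\theta,\theta'))\,\theta\cdot g(\theta')-q(\theta,\theta')L\ \le\ \theta\cdot g(\theta).\tag{1}$$
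For $q$ with values in $\{0,1\}$ this is the notion used by CKF.

## Basics of Probabilistic Verification

Solving (1) for $q$ gives the quantity that we study.

**Definition 1.** The *gain* and the *required verification* of the lie $(\theta,\theta')$ under $g$ are
$$\Gamma(\theta,\theta',g)=\big(\theta\cdot g(\theta')-\theta\cdot g(\theta)\big)_+,\qquad V(\theta,\theta',g)=\frac{\Gamma(\theta,\theta',g)}{\Gamma(\theta,\theta',g)+\theta\cdot g(\theta)+L}.$$
For a set of rules, $\Gamma$ and $V$ are the suprema over its members.

**Observation 1.** *All rules in a set $\mathcal G$ are truthful with $q$ if and only if $q(\theta,\theta')\ge V(\theta,\theta',\mathcal G)$ for all $\theta\ne\theta'$. Moreover, $H(\theta,F)=\{\theta':V(\theta,\theta',F)=0\}$.*

### Two allocations, informally

The effect of shading is already visible with one item.

**Example 1.** An agent values an item at $t>0$ and reports $t'>t$. The rule awards the item to reports above $t$. The lie gains $t$, so it must be caught with probability $t/(t+L)$, however close $t'$ is to $t$. After shading, the liar wins only if $\lambda t'>t$, which has probability $\min\{1,\varepsilon^{-1}\ln(t'/t)\}$. Her gain is now at most $(t'-t)/\varepsilon$.

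### Two allocations, formally

Fix $\theta\neq\theta'$. For $a,b\in A$ write
$$\Delta=\theta\cdot(b-a),\qquad \Delta'=\theta'\cdot(b-a).$$

**Definition 2** (CKF). If $\Delta>0$, the *critical rule* $f^\theta_{a,b}$ gives $b$ to every type $\eta\neq\theta$ with $\eta\cdot(b-a)\ge\Delta$, and gives $a$ to all other types. The set of critical rules is $\bar F^\theta$, and the set of their shaded versions is $\bar F^\theta_\varepsilon$.

Charging $\Delta$ for $b$ and $0$ for $a$ implements $f^\theta_{a,b}$, so $\bar F^\theta\subseteq F$.

**Definition 3.** If $\Delta'\ge\Delta>0$, let
$$G_0(a,b)=\Delta,\qquad G_\varepsilon(a,b)=\Delta\cdot\min\Big\{1,\ \frac1\varepsilon\ln\frac{\Delta'}{\Delta}\Big\}\quad(\varepsilon>0).$$
Otherwise let $G_\varepsilon(a,b)=0$.

**Lemma 1.** *Under the shaded version of $f^\theta_{a,b}$, the report $\theta$ always receives $a$, and the gain of the lie $(\theta,\theta')$ is $G_\varepsilon(a,b)$.*

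*Proof.* For $\varepsilon=0$ this is the definition. Let $\varepsilon>0$. Every type $\lambda\theta$ with $\lambda\le1$ receives $a$. Except for at most one value of $\lambda$, the type $\lambda\theta'$ receives $b$ exactly when $\lambda\Delta'\ge\Delta$. This has probability $\min\{1,\varepsilon^{-1}\ln(\Delta'/\Delta)\}$ if $\Delta'\geq\Delta$, and probability $0$ otherwise. ∎

## More Than Two Allocations

Our main result is that no implementable rule needs more verification than the critical rules do.

**Theorem 1.** *For every $\varepsilon\ge0$ and all distinct $\theta,\theta'\in\Theta$,*
$$V(\theta,\theta',F_\varepsilon)=V(\theta,\theta',\bar F^\theta_\varepsilon)=\sup_{a,b\in A}\ \frac{G_\varepsilon(a,b)}{G_\varepsilon(a,b)+\theta\cdot a+L},$$
*and $\Gamma(\theta,\theta',F_\varepsilon)=\sup_{a,b\in A}G_\varepsilon(a,b)$.*

Comparing zero sets at $\varepsilon=0$ gives $H(\theta,F)=H(\theta,\bar F^\theta)$, which is Theorem 1 of CKF. The next example shows that the distribution of $\lambda$ matters.

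**Example 2.** Suppose that $\lambda$ is $1/10$ or $1$ with equal probability. Take four assignments, deterministic rules, $L=3$, and
$$\theta=(0,1,5,6),\qquad\theta'=(0,2,3,5).$$
At prices $(0,0.15,1,2.5)$, the types $\theta/10$ and $\theta$ choose assignments 1 and 3, while $\theta'/10$ and $\theta'$ choose 2 and 4. The gain is $1$ and the required verification is $2/13$.

An implementable rule with two allocations rewards the lie at factor $\lambda$ only if its price difference lies in $[\lambda\Delta,\lambda\Delta']$. Only the pairs $(1,2)$ and $(3,4)$ have $\Delta'\ge\Delta>0$, and both have $\Delta=1$ and $\Delta'=2$. So the lie is rewarded for at most one value of $\lambda$. The gain is at most $1/2$, and the required verification is at most $1/7<2/13$.

### A lemma on prices

To compare the two rays $s\theta$ and $s\theta'$, we index the allocations on both by the prices they would carry if money were available.

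Let $p$ implement $f$. Let $I=[\ell,r]$ with $0<\ell<r$, or $I=[\ell,\infty)$ with $r=\infty$. Put $a=f(\ell\theta)$, and for $s\in I$ define
$$x(s)=\theta\cdot(f(s\theta)-a),\qquad P(s)=p(s\theta)-p(\ell\theta),$$
$$z(s)=\theta\cdot(f(s\theta')-a),\qquad y(s)=\theta'\cdot(f(s\theta')-a),\qquad Q(s)=p(s\theta')-p(\ell\theta).$$
Relative to $a$, the truthful agent obtains value $x$, while the liar obtains $z$ and claims to obtain $y$. For $c\ge0$ let
$$\sigma(c)=\inf\{s\in I:P(s)>c\},\qquad\tau(c)=\inf\{s\in I:Q(s)>c\},$$
where $\inf\emptyset=r$. Both functions are nondecreasing. Finally, let
$$X(c)=\int_0^c\frac{du}{\sigma(u)},\qquad Y(c)=\int_0^c\frac{du}{\tau(u)}.$$

**Lemma 2.** *The functions $P$ and $Q$ are nondecreasing, $P\geq 0$, and for every $s\in I$:*

1. $x(s)=X(P(s))$;
2. $y(s)\ge Y(Q(s))$ *if* $Q(s)>0$;
3. $z(s)\le X(Q(s)_+)$.

*Proof.* Let $\varphi(s)=x(s)-P(s)/s$ and $\psi(s)=y(s)-Q(s)/s$. For $s<t$, the two incentive constraints between $s\theta$ and $t\theta$ give
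$$P(s)\Big(\frac1s-\frac1t\Big)\le\varphi(t)-\varphi(s)\le P(t)\Big(\frac1s-\frac1t\Big).$$
So $P$ is nondecreasing, and summing over fine partitions gives $\varphi(t)-\varphi(s)=\int_s^tP(u)u^{-2}du$. The same holds for $Q$ and $\psi$.

We have $P(\ell)=\varphi(\ell)=0$. Writing $P(u)=\int_0^\infty\mathbf 1[P(u)>c]\,dc$ and exchanging integrals,
$$\varphi(s)=\int_0^\infty\Big(\frac1{\sigma(c)}-\frac1s\Big)_+dc.\tag{2}$$
Now $\sigma(c)\le s$ for $c<P(s)$, and $\sigma(c)\ge s$ for $c\ge P(s)$. Hence (2) equals $X(P(s))-P(s)/s$, which proves part 1.

Every type on the second ray could report $\ell\theta$, so $\psi\ge0$. If $Q(s)>0$, then $\tau(0)\le s$, and the same computation gives
$$\psi(s)\ \ge\ \int_{\tau(0)}^s\frac{Q(u)}{u^2}\,du=\int_0^\infty\Big(\frac1{\tau(c)}-\frac1s\Big)_+dc=Y(Q(s))-\frac{Q(s)}s .$$
This proves part 2.

For part 3, let $c=Q(s)_+$. For each $t\in I$, type $t\theta$ could report $s\theta'$, so $z(s)\le\varphi(t)+c/t$. If $\sigma(c)<\infty$, take $t=\sigma(c)$. Since $\sigma$ is nondecreasing, (2) gives $\varphi(t)=X(c)-c/t$, as required. If $\sigma(c)=\infty$, then (2) gives $\varphi(t)\le X(c)$ for all $t$, and we let $t\to\infty$. ∎

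### Proof of Theorem 1

By Lemma 1, the suprema over shaded critical rules equal the stated expressions. For the upper bounds, it suffices to find for each $f\in F$ an allocation $a$ with
$$\theta\cdot f_\varepsilon(\theta)\ge\theta\cdot a\qquad\text{and}\qquad\Gamma(\theta,\theta',f_\varepsilon)\le\sup_{b\in A}G_\varepsilon(a,b).\tag{3}$$
Indeed, for $\gamma,K\geq 0$, the ratio $\gamma/(\gamma+K)$ is nonincreasing in $K$, and is nondecreasing and left-continuous in $\gamma$.

For $\varepsilon=0$, take $a=f(\theta)$ and $b=f(\theta')$, as CKF do. Adding the two incentive constraints gives $\Delta'\ge\Delta$, so the gain is $\Delta_+=G_0(a,b)$.

Let $\varepsilon>0$, and apply Lemma 2 with $I=[e^{-\varepsilon},1]$. Part 1 gives $x\ge0$, which proves the first half of (3). The gain is $(\mathbb Ez(\lambda)-\mathbb Ex(\lambda))_+$. Let $z^*=\sup_Iz$, which is finite because $A$ is bounded. If $z^*\le0$, the gain is zero.

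Otherwise fix $s$ with $z(s)>0$ and put $b=f(s\theta')$, so that $\Delta=z(s)$ and $\Delta'=y(s)$. By part 3 and the continuity of $X$, we have $Q(s)>0$, and there is $c\in(0,Q(s)]$ with
$$X(c)=\Delta.$$
By part 2, $Y(c)\le Y(Q(s))\le\Delta'$. Parts 3 and 1 also give
$$\min\{z(\lambda),\Delta\}\le X(\min\{Q(\lambda)_+,c\}),\qquad x(\lambda)\ge X(\min\{P(\lambda),c\}).$$
Since $\ln\lambda$ is uniform, for $u\ge0$ we have
$$\Pr[Q(\lambda)>u]=\frac1\varepsilon\ln\frac1{\tau(u)},\qquad\Pr[P(\lambda)>u]=\frac1\varepsilon\ln\frac1{\sigma(u)}.$$
Taking expectations,
$$
\begin{aligned}
\mathbb E\min\{z(\lambda),\Delta\}-\mathbb Ex(\lambda)
&\le\int_0^c\big(\Pr[Q(\lambda)>u]-\Pr[P(\lambda)>u]\big)\frac{du}{\sigma(u)}\\
&=\frac1\varepsilon\int_0^c\ln\frac{\sigma(u)}{\tau(u)}\,\frac{du}{\sigma(u)}\\
&\le\frac\Delta\varepsilon\ln\frac{Y(c)}{\Delta}\ \le\ \frac\Delta\varepsilon\ln\frac{\Delta'}\Delta .
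\end{aligned}
$$
The last line uses Jensen's inequality for the probability measure $du/(\Delta\sigma(u))$ on $[0,c]$.

The left side is also at most $\Delta$, so it is at most $G_\varepsilon(a,b)$. Since $z\le\min\{z,\Delta\}+z^*-\Delta$, the gain is at most $G_\varepsilon(a,b)+z^*-z(s)$. Letting $z(s)$ approach $z^*$ proves (3). ∎

## Verification and Randomization

Deterministic rules correspond to taking $A$ to be the point distributions, and truthful-in-expectation rules to taking all distributions. Condition (1) is linear in $g$, so mixtures of rules require no further verification. In particular, universally truthful rules require exactly the same detection probabilities as deterministic ones, for every $\varepsilon$. This extends Theorem 3 of CKF.

### Distance from the harmless set

CKF found that deterministic and randomized rules have very different harmless sets. After shading, the gain from a small lie depends on the distance from the harmless set in the same way for both classes. Define
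$$D(\theta,\theta')=\sup_{a,b\in A:\ \Delta>0}(\Delta'-\Delta)_+,\qquad d(\theta,\theta')=\inf_{\eta\in H(\theta,F)}\|\theta'-\eta\|_\infty .$$

**Theorem 2.** *Let $\varepsilon>0$.*

1. *We have $\Gamma(\theta,\theta',F_\varepsilon)\le D/\varepsilon$. If $\theta\cdot a\ge0$ for all $a\in A$, then $V(\theta,\theta',F_\varepsilon)\le D/(D+\varepsilon L)$.*
2. *If $A$ consists of distributions, then $D\le2d$.*
3. *Let $\Theta=\mathbb R^m$, and let $A$ be either all point distributions or all distributions. Then $D=2d$. If $d(\theta,\theta+v)>0$, then as $h\downarrow0$,*
$$\Gamma(\theta,\theta+hv,F_\varepsilon)=(1+o(1))\,\frac2\varepsilon\,d(\theta,\theta+hv),$$
*whereas $\Gamma(\theta,\theta+hv,F)$ is a positive constant independent of $h>0$.*

*Proof.* Part 1 follows from Theorem 1 and $\Delta\ln(\Delta'/\Delta)\le\Delta'-\Delta$.

Let $C$ be the cone of vectors $w$ with $w\cdot(b-a)\le0$ whenever $\theta\cdot(b-a)>0$. By Theorem 1 at $\varepsilon=0$, a type $\theta+w\neq\theta$ is harmless exactly when all these inequalities are strict. So for harmless $\eta$ and a pair with $\Delta>0$,
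$$\Delta'-\Delta\le(\theta'-\eta)\cdot(b-a)\le2\|\theta'-\eta\|_\infty .$$
This proves part 2.

For part 3, note that $\theta+w-h\theta$ is harmless for all $w\in C$ and $h>0$. To prove $D=2d$, it therefore suffices to find $w\in C$ with $\|v-w\|_\infty\le D/2$, where $v=\theta'-\theta$.

For point distributions, use the standard construction for $\ell_\infty$ isotonic regression:
$$w_i=\max\{v_j: j=i\text{ or }\theta_j>\theta_i\}-D/2 .$$
If $\theta_j>\theta_i$ then $w_j\le w_i$, so $w\in C$. The maximum lies in $[v_i,v_i+D]$, so $|v_i-w_i|\le D/2$.

For all distributions, we may assume that $\theta$ is not constant, since otherwise $C=\mathbb R^m$. Pairs with $\Delta>0$ are then dense among pairs with $\Delta\ge0$. Linear programming duality gives
$$D=\max_{a,b:\,\Delta\ge0}v\cdot(b-a)=\min_{c\ge0}\Big(\max_i(v_i+c\theta_i)-\min_i(v_i+c\theta_i)\Big).$$
Take a minimizing $c$, and let $c'$ be the midpoint of the largest and smallest coordinates of $v+c\theta$. Then $w=c'\mathbf 1-c\theta$ is as required.

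Finally, $D(\theta,\theta+hv)=hD(\theta,\theta+v)$. For each pair with $\Delta>0$ and $v\cdot(b-a)>0$, the report $\theta+hv$ has $G_\varepsilon(a,b)/h\to v\cdot(b-a)/\varepsilon$. Together with part 1, this proves the asymptotic formula. The condition $\Delta'\ge\Delta$ does not depend on $h>0$, so neither does $G_0(a,b)$, which is positive for each such pair. ∎

### Shading has the best constant

For nonnegative values and $L>0$, Theorem 2 shows that detection probability $\min\{1,2d/(\varepsilon L)\}$ suffices. One might hope to do better by perturbing coordinates separately, or by adapting the perturbation to the rule.

**Definition 4.** On nonnegative types, $g$ is an *$\varepsilon$-perturbation* of $f$ if each $g(\theta)$ lies in the closed convex hull of $\{f(\eta):e^{-\varepsilon}\theta\le\eta\le\theta\}$, with inequalities taken coordinatewise.

**Theorem 3.** *Let $\Theta=\mathbb R^2_{\ge0}$, let $A$ be the two point distributions, and let $\varepsilon,L>0$. Suppose that $q\le2\kappa d/L$ and that every $f\in F$ has an $\varepsilon$-perturbation that is truthful with $q$. Then $\kappa\ge1/\varepsilon$.*

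*Proof.* Fix $c>0$, and let $f(\eta)$ be assignment 2 exactly when $\eta_2-\eta_1\ge c$. Let $\pi(t)$ be the probability of assignment 2 at type $(0,t)$ under its perturbation. Then $\pi(t)=0$ for $t<c$, and $\pi(e^\varepsilon c)=1$.

Let $0<t<t'$. The type $(h,t'-h)$ is harmless for $(0,t)$ when $h$ is slightly larger than $(t'-t)/2$. So the lie from $(0,t)$ to $(0,t')$ has $2d\le t'-t$, and (1) gives
$$t\,(\pi(t')-\pi(t))\le\kappa(t'-t)(1+t/L).$$
Divide by $t$ and sum over increasingly fine partitions of $[c_0,e^\varepsilon c]$, where $0<c_0<c$. This yields
$$1\le\kappa\,(1+e^\varepsilon c/L)\ln(e^\varepsilon c/c_0).$$
Let $c_0\uparrow c$, and then $c\downarrow0$. ∎

### Exclusion as the only penalty

Now let $L=0$, let $A$ be all distributions, and let assignment 1 be null, so that $\Theta=\{\eta\in\mathbb R^m_{\ge0}:\eta_1=0\}$. With a null assignment, CKF show that only scaled-down copies of the true type are harmless. Theorem 1 also tells us what the other reports require.

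**Theorem 4.** *In this setting, let $\theta_i>0$ for all $i\ge2$, and let $\theta'\ne\theta$. Let $M$ and $\mu$ be the largest and smallest of the ratios $\theta'_i/\theta_i$ for $i\ge2$. The required verification is as follows.*

| | $M<1$ | $M=1$ | $M>1$ |
|---|---|---|---|
| $V(\theta,\theta',F)$ | $\dfrac{M-\mu}{1-\mu}$ | $1$ | $1$ |
| $V(\theta,\theta',F_\varepsilon)$, $\varepsilon>0$ | at most $\dfrac{M-\mu}{M-\mu+\varepsilon}$ | $\dfrac{1-\mu}{1-\mu+\varepsilon}$ | $1$ |

*Proof.* For the entries equal to $1$, let $a$ be the null assignment and let $b$ be an assignment attaining $M$. Then $G_\varepsilon(a,b)>0=\theta\cdot a+L$.

In the other cases, consider a pair with $G_\varepsilon(a,b)>0$ and let $\rho=\Delta'/\Delta$. Then $\rho\ge1$ and $\rho>M$. From $\Delta'\le M\,\theta\cdot b-\mu\,\theta\cdot a$ we obtain
$$(\rho-M)\Delta\le(M-\mu)\,\theta\cdot a.\tag{4}$$
If $M=\mu$ there is no such pair, and $V=0$. If $M>\mu$, every $\rho\ge1$ with $\rho>M$ occurs with equality in (4). To see this, let $a$ and $b$ mix the null assignment with assignments attaining $\mu$ and $M$ respectively, with weights such that $\theta\cdot b/\theta\cdot a=(\rho-\mu)/(\rho-M)$.

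By Theorem 1, $V/(1-V)=\sup G_\varepsilon(a,b)/\theta\cdot a$. For $\varepsilon=0$ this is $(M-\mu)/(1-M)$. For $\varepsilon>0$ it is
$$(M-\mu)\sup_{\rho>1}\frac{\min\{1,\varepsilon^{-1}\ln\rho\}}{\rho-M}\ \le\ \frac{M-\mu}\varepsilon .$$
When $M=1$, letting $\rho\downarrow1$ gives equality. ∎

## Multi-Agent Mechanisms

Let $f$ be a rule for $n$ agents that is implementable in dominant strategies. Its shaded version draws independent factors $\lambda_1,\dots,\lambda_n$ and calls $f$ once, on $(\lambda_1\theta_1',\dots,\lambda_n\theta_n')$. In this section subscripts denote agents. A caught agent is penalized, and the others keep their allocations. No payments are computed.

**Corollary 1.** *If each agent's lies are caught with at least the probabilities in Theorem 1, then truthful reporting maximizes her expected utility, whatever the others report. If values are nonnegative and $f$ always obtains an $\alpha$ fraction of the optimal welfare, then the shaded rule obtains an $e^{-\varepsilon}\alpha$ fraction for every draw of the factors.*

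*Proof.* Fix the reports and factors of the other agents. The resulting single-agent rule lies in $F$, so (1) holds for its shaded version. Now average over the other factors.

For welfare, let $(a_i)$ be the outcome on truthful reports and $(a_i^*)$ an optimal outcome. Then
$$\sum_i\theta_i\cdot a_i\ge\sum_i\lambda_i\theta_i\cdot a_i\ge\alpha\sum_i\lambda_i\theta_i\cdot a^*_i\ge e^{-\varepsilon}\alpha\sum_i\theta_i\cdot a^*_i.\qquad∎$$

## Allocation-Dependent Verification

Theorem 4 shows that, with exclusion alone, shaded rules may still require every overbid to be caught with certainty. A different distribution of factors removes this requirement. It also admits an exact answer when verification can depend on the allocation received.

Let $\varepsilon>0$ and $k=1/\varepsilon$. Let $\Pr[\Lambda>s]=s^{-k}$ for $s\ge1$, so that $\mathbb E\ln\Lambda=\varepsilon$. On report $\theta'$, the *inflated* version of $f$ selects $b=f(\Lambda\theta')$. A lie is then caught with probability $q(\theta,\theta',b)$, assumed Borel in $b$. Define
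$$\widehat G(a,b)=\Delta\big(1-(\Delta/\Delta')^k\big)\quad\text{if }\Delta'>\Delta>0,$$
and $\widehat G(a,b)=0$ otherwise.

**Theorem 5.** *Let $\Theta$ be closed under scaling up. The inflated version of every $f\in F$ is truthful in expectation with $q$ if and only if*
$$q(\theta,\theta',b)\ \ge\ \sup_{a\in A}\frac{\widehat G(a,b)}{\theta\cdot b+L}\qquad\text{for all }\theta\ne\theta'\text{ and }b\in A.\tag{5}$$
*Suppose also that types and allocations are nonnegative, that $\theta'\ge\mu\theta$, and that $\theta'\cdot b\le M\,\theta\cdot b$, where $\mu\le\min\{1,M\}$. Then, even for $L=0$, the right side of (5) is at most*
$$1-(1+M-\mu)^{-1/\varepsilon}\ \le\ (M-\mu)/\varepsilon .$$

*Proof.* For necessity, take a pair with $\Delta'>\Delta>0$. Let $f(\eta)=b$ if $\eta\cdot(b-a)\ge\Delta'$, and $f(\eta)=a$ otherwise. The report $\theta'$ always leads to $b$, while the report $\theta$ does so with probability $(\Delta/\Delta')^k$. Truthfulness therefore requires $q(\theta,\theta',b)(\theta\cdot b+L)\ge\widehat G(a,b)$.

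For sufficiency, apply Lemma 2 with $I=[1,\infty)$, so that $a=f(\theta)$. By (5), the liar's expected utility given $\Lambda=s$ is at most $\theta\cdot a+w(s)$, where
$$w(s)=z(s)-\widehat G(a,f(s\theta')).$$
We claim that
$$w(s)\le\int_0^{Q(s)_+}\frac{\tau(u)^k}{\sigma(u)^{k+1}}\,du.\tag{6}$$
This is clear if $z(s)\le0$. Otherwise $c=Q(s)>0$ by part 3. Since $\tau\le s$ on $[0,c)$, part 2 gives $y(s)\ge Y(c)>0$. Hence
$$w(s)\le\frac{z(s)^{k+1}}{y(s)^k}\le\frac{X(c)^{k+1}}{Y(c)^k}.$$
Now (6) follows from Hölder's inequality in the form
$$X(c)\le\Big(\int_0^c\frac{\tau(u)^k}{\sigma(u)^{k+1}}\,du\Big)^{1/(k+1)}Y(c)^{k/(k+1)}.$$

We have $\Pr[Q(\Lambda)>u]=\tau(u)^{-k}$ and $\Pr[P(\Lambda)>u]=\sigma(u)^{-k}$. Taking expectations in (6) and using part 1,
$$\mathbb Ew(\Lambda)\le\int_0^\infty\frac{du}{\sigma(u)^{k+1}}=\mathbb EX(P(\Lambda))=\mathbb Ex(\Lambda).$$
The truthful agent's expected utility is $\theta\cdot a+\mathbb Ex(\Lambda)$, so the lie does not pay.

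For the last statement, take a pair with $\Delta'>\Delta>0$. Then
$$\theta\cdot a+\Delta'=\theta'\cdot b+(\theta-\theta')\cdot a\le(1+M-\mu)\,\theta\cdot b .$$
By convexity of $t\mapsto t^{-k}$,
$$1-\frac{\widehat G(a,b)}{\theta\cdot b}=\frac{\theta\cdot a}{\theta\cdot b}+\frac{\Delta}{\theta\cdot b}\Big(\frac{\Delta'}\Delta\Big)^{-k}\ge\Big(\frac{\theta\cdot a+\Delta'}{\theta\cdot b}\Big)^{-k}\ge(1+M-\mu)^{-k}.$$
Finally, $(1+t)^{-k}\ge1-kt$ for $t\geq 0$. ∎

Thus, with nonnegative types and allocations, a lie that changes each value by at most a fraction $\delta$ need only be caught with probability $2\delta/\varepsilon$, and exclusion is a sufficient penalty.

Truthfulness extends to $n$ agents as in Corollary 1, but the welfare guarantee is weaker. The argument of that corollary loses a factor $\max_i\Lambda_i$. Since $\mathbb E\max_i\ln\Lambda_i\le\varepsilon(1+\ln n)$, Jensen's inequality gives an expected approximation ratio of at least $\alpha e^{-\varepsilon(1+\ln n)}$.

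## Application Examples

### Multi-minded bidders

Consider a bidder with positive values for several known bundles, where exclusion is the only penalty. Fotakis, Krysta and Ventre (2014) showed that preventing overbids does not make all implementable rules truthful, and CKF identified the underbids responsible.

Theorem 4 measures what is missing. Suppose the bidder reports one value correctly and understates the others by fractions whose maximum is $\delta>0$. To cover all implementable rules, this lie must be caught with certainty. After shading, the exact requirement over all randomized rules is $\delta/(\delta+\varepsilon)$.

### Additive valuations

Let $\Theta=[0,1]^m$ describe additive values for $m$ items, and let $A\subseteq[0,1]^m$ record the probability of receiving each item. A *spot check* draws an item $j$ and a threshold $u\in[0,1]$ uniformly, and learns the single bit of whether $\theta_j\ge u$. The agent is caught if this bit contradicts her report.

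**Theorem 6.** *In this setting:*

1. *For $\varepsilon,L>0$, making $\lceil m/(\varepsilon L)\rceil$ independent spot checks renders every rule in $F_\varepsilon$ truthful. For $L=m$, this is $\lceil1/\varepsilon\rceil$ checks.*
2. *Let $L=m\ge10$, $0\le\varepsilon\le1/2$ and $\mathbf 0,\mathbf 1\in A$. There is $f\in F$ with the following property. Any verifier that adaptively reads exact item values, never accuses a truthful agent, and makes some $\varepsilon$-perturbation of $f$ truthful, reads at least $m/(6(1+\varepsilon m))$ values in expectation on some truthful report.*

*Proof.* Let $\delta=\|\theta'-\theta\|_1/m$ and $N=\lceil m/(\varepsilon L)\rceil$. One check catches the lie with probability $\delta$. Also $D\le m\delta$, since $b-a\in[-1,1]^m$. Therefore
$$q=1-(1-\delta)^N\ge\frac{N\delta}{1+N\delta}\ge\frac{D}{D+\varepsilon L},$$
and part 1 follows from Theorem 2.

For part 2 we change one value at a time, in the spirit of the lower bound of Fotakis, Tzamos and Zampetakis (2015). Let $f$ award all items if the reported values sum to at least $e^{-\varepsilon}m$, and nothing otherwise. Suppose that every truthful report leads to at most $R$ reads in expectation.

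Start from $\theta^m=\mathbf 1$. Given $\theta^{j+1}\in\{0,1\}^m$ with $j+1$ ones, some coordinate equal to one is read with probability at most $R/(j+1)$ in its truthful run. Set that coordinate to zero to obtain $\theta^j$. Let $\pi_j$ be the probability that the truthful type $\theta^j$ receives the items.

If $\theta^j$ reports $\theta^{j+1}$, the run is identical to the truthful run of $\theta^{j+1}$ unless the changed coordinate is read. In that event she loses at most $j+m$. Truthfulness gives
$$j\pi_{j+1}-\frac{R\,(j+m)}{j+1}\le j\pi_j .$$
So $\pi_{j+1}-\pi_j\le6R/m$ for $m/2\le j<m$.

Let $j_0=\lceil e^{-\varepsilon}m\rceil-1$. Then $j_0\ge0.6m-1\ge m/2$ and $m-j_0\le1+\varepsilon m$. By Definition 4, $\pi_{j_0}=0$ and $\pi_m=1$. Summing over $j$ gives $1\le6R(1+\varepsilon m)/m$. ∎

Reading all $m$ values always suffices. For $L=m$ and $\varepsilon\le1/2$, the number of values that must be read is therefore $\Theta(\min\{m,1/\varepsilon\})$. By Corollary 1, the upper bound holds per agent for any number of agents and any feasibility constraint.

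## Conclusion

We have shown that the critical rules of CKF determine the exact probability with which each lie must be caught, and that they continue to do so after reports are shaded. For unmodified rules, the required probability need not decrease as a lie becomes smaller. For shaded rules with nonnegative values and a positive penalty, it is at most linear in the size of the lie. This saving comes at the cost of perturbing the rule's input and of obtaining truthfulness in expectation. Theorems 3 and 6 show that, in their settings, the tradeoff between perturbation and verification is tight. Example 2 leaves open the question of exactly which distributions of the scaling factor admit a reduction to two allocations.
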